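# Sequential Controlled Sensing with a Drifting State of Nature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite multihypothesis testing with controlled sensing is studied when the parameter may change during the test. For a fixed parameter $\theta$ of a product of single-parameter exponential families, Deshmukh, Bhashyam and Veeravalli obtained error probability at most $\alpha$ with the optimal expected delay $(1+o(1))L/D^*(\theta)$, where $L=|\log\alpha|$. We obtain the same delay, for arbitrary hypothesis sets, with an error bound that survives any adaptive drift within a prescribed variation budget $\nu(n)=o(n)$. Sublinearity cannot be relaxed in general. On a drifting path, the policy stops when the information accumulated along the path is about $L$. This is optimal on each path whose variation is small compared with the budget. For bounded hypothesis sets and paths of variation at most $\nu_0\le\nu$, the excess delay is at most of order $\sqrt{L(1+\nu(L))}+L^{2/3}\nu_0(L)^{1/3}$. Both terms are optimal in the worst case, up to constant factors.

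## I. Introduction

In controlled sensing, a decision maker repeatedly selects one of several experiments and stops when the evidence identifies one of finitely many hypotheses. Best arm identification and the search for an anomalous stream are examples. The standard theory keeps the state of nature fixed. In applications, sensors age and a patient's condition evolves while measurements are being taken.

Our starting point is the theorem of Deshmukh, Bhashyam and Veeravalli [1]. They assume a constant state, hypotheses that are finite unions of relatively open convex sets, and a unique optimal allocation. Their policy has error probability at most $\alpha$ and asymptotically minimal expected delay. It depends heavily on the first assumption: one change of the state, inside the true hypothesis, can make it wrong with probability tending to one (Section VI).

We prove the theorem without any of the three assumptions. We also determine how much drift it can tolerate, what the optimal delay is when the state does move, and the worst-case order of the remainder.

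### A. Related Work

Chernoff [2] introduced the max-min constant that governs the delay, and Nitinawarat et al. [3] studied finitely many simple hypotheses. The policy of [1] builds on Track-and-Stop, due to Garivier and Kaufmann [4]. Degenne and Koolen [5] handled non-unique allocations. Degenne and Serré [6] recently found the first-order constant for general dominated models. The removal of convexity and uniqueness is therefore known for a constant state. All of these works assume such a state.

For a constant state and bounded parameters, Degenne et al. [7] obtained a remainder of order $\sqrt{L\log L}$. Poiani et al. [8] obtained $L^{3/4}$, up to logarithms, for Track-and-Stop. Our bound gives $\sqrt L$ in this case. Keener [9] studied second-order efficiency for finite parameter spaces. Dragalin et al. [10] showed that ties between alternatives produce terms of order $\sqrt L$.

Fixed-confidence best arm identification has been studied under several models of time variation [11]–[13]. Brandão et al. [14] and Modak et al. [15], [16] studied binary testing against an adversary with no variation constraint, where the exponents involve convex hulls of the hypotheses. Besbes et al. [17] analyzed bandit regret under a variation budget. We use their restarting idea and adapt their construction for one of our lower bounds. We know of no earlier result giving the optimal delay for general hypotheses under a variation budget.

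Our test statistic has a predictable plug-in numerator, as in Robbins and Siegmund [18] and Wasserman et al. [19]. The control law combines tracking [4] with optimism [7]. Its horizon-dependent bonus follows an idea of Audibert and Bubeck [20].

### B. Paper Outline

Section II gives the model and Section III a lower bound. Section IV states the main results, Section V defines the policy, and Section VI contains examples. Lower bounds are proved in Appendix A, upper bounds in Appendix B, and two martingale inequalities in Appendix C.

## II. Problem Model

### A. Exponential families

There are $K$ controls. In state $\theta\in\Omega=\Psi_1\times\dots\times\Psi_K$, control $u$ produces an observation with density
$$p(y;\theta,u)=h_u(y)\exp\{\theta_uT_u(y)-A_u(\theta_u)\}.$$
Each $\Psi_u$ is an open interval on which $A_u$ is finite and $A_u''>0$. The mean of $T_u$ is $\kappa_u(\theta)=A_u'(\theta_u)$. The Kullback–Leibler divergence is
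$$D_u(\theta\|\lambda)=A_u(\lambda_u)-A_u(\theta_u)-\kappa_u(\theta)(\lambda_u-\theta_u).$$

### B. Problem setup

The hypotheses $\Theta_1,\dots,\Theta_M$, $M\ge2$, are arbitrary disjoint nonempty Borel subsets of $\Omega$. Put $\Theta=\bigcup_m\Theta_m$ and $\Lambda_m=\Theta\setminus\Theta_m$. The model is *bounded* if $\Theta$ lies in a compact subset of $\Omega$.

At time $t$, nature chooses $\theta_t\in\Theta$ and the policy chooses a control $U_t$. Each may use the past controls and observations, and its own independent randomness. The observation $Y_t$ is then drawn from $p(\cdot;\theta_t,U_t)$. The policy does not see the states. It stops at a time $\tau$ and announces a hypothesis $\hat m$. A deterministic state process is called a *path*.

Drift is measured by
$$V_n(\theta)=\sum_{t=1}^{n-1}d(\theta_t,\theta_{t+1}),\qquad d(\theta,\theta')=\min\{1,\|\theta-\theta'\|_\infty\}.$$
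This covers both gradual motion and occasional jumps of any size.

A *budget* is a concave nondecreasing function $\nu:[0,\infty)\to[0,\infty)$ with $\nu(s)\le s$. It is *sublinear* if $\nu(s)/s\to0$. A state process is *$\nu$-admissible* if $V_n\le\nu(n)$ for all $n$.

**Definition 1.** A policy is *$(\alpha,\nu)$-correct* if, for every $\nu$-admissible state process,
$$\mathbb P\big[\tau<\infty\ \text{ and }\ \theta_t\notin\Theta_{\hat m}\text{ for all }t\le\tau\big]\le\alpha .$$

When the state remains in one hypothesis, this is the usual error probability. When it moves between hypotheses, the announced hypothesis must have been true at some time. The budget $\nu\equiv0$ gives the error constraint of [1]. Throughout, $L=|\log\alpha|$.

## III. Lower Bound

Let $\mathcal P$ be the set of distributions on the controls. For $\theta\in\Omega$ define
$$G_m(\theta)=\sup_{q\in\mathcal P}\inf_{\lambda\in\Lambda_m}\sum_uq_uD_u(\theta\|\lambda).$$
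On $\Theta_m$ this is the constant $D^*(\theta)$ of [1]. On $\Lambda_m$ it is zero.

A *box* is a product of compact intervals contained in $\Omega$. For a box $\Omega_j$, let $\pi_j$ be the coordinatewise projection onto it, and put
$$F^j_m(q,\theta)=\inf_{\lambda\in\Lambda_m}\sum_uq_uD_u(\theta\|\pi_j\lambda),\qquad G_m^j(\theta)=\max_{q\in\mathcal P}F^j_m(q,\theta).$$

**Proposition 1.** If the boxes $\Omega_j$ increase to $\Omega$, then $G^j_m\to G_m$ uniformly on compact sets. In particular, $G_m$ is continuous.

For a path, define the accumulated information and the time at which it reaches $x$:
$$I_m(n)=\sum_{t=1}^nG_m(\theta_t),\qquad I(n)=\max_mI_m(n),\qquad N(x)=\min\{n:I(n)\ge x\}.$$
A constant path has $N(x)=\lceil x/D^*(\theta)\rceil$.

Fix a budget $\nu_0$, a compact set $\mathcal K\subset\Omega$ and $\delta>0$. Let $\mathcal C=\mathcal C(\nu_0,\mathcal K,\delta)$ be the class of $\nu_0$-admissible paths in $\mathcal K$ with $I(n)\ge\delta n$ for all $n\ge1/\delta$. These paths need not converge, and they may move between hypotheses.

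**Theorem 1 (Pathwise lower bound).** Suppose that $\nu_0\equiv0$ or $(1+\nu_0(n))/\nu(n)\to0$. For every $\epsilon\in(0,1)$, any family of $(\alpha,\nu)$-correct policies satisfies
$$\lim_{\alpha\to0}\ \sup_{\mathcal C}\ \mathbb P\big[\tau<N((1-\epsilon)L)\big]=0 .$$

The bound applies even to a policy designed for one particular path. If $M=2$, or if the path is constant, the proof uses the error constraint only on paths that remain in one hypothesis. Otherwise it also uses paths that move between wrong hypotheses.

## IV. Overview of Results

The proposed policy takes two budgets $\nu_0\le\nu$. It guarantees the error bound for drift up to $\nu$, and its delay is tuned for drift up to $\nu_0$. One may always take $\nu_0=\nu$. It uses no randomization, and only its stopping threshold depends on $\alpha$. Put
$$r(s)=\sqrt{s(1+\nu(s))}+s^{2/3}\nu_0(s)^{1/3}.$$

**Theorem 2 (Correctness).** The proposed policy is $(\alpha,\nu)$-correct for every $\alpha\in(0,1)$.

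**Theorem 3 (Asymptotic optimality).** Let $\nu$ be sublinear. For every $\mathcal K$, $\delta$ and $\epsilon>0$,
$$\lim_{\alpha\to0}\ \sup_{\mathcal C}\ \mathbb E\big[(\tau-N((1+\epsilon)L))^+\big]=0 .$$
On each path in $\mathcal C$, almost surely, $\tau\le N((1+\epsilon)L)$ for all sufficiently small $\alpha$. In particular, at every constant state with $D^*(\theta)>0$,
$$\limsup_{\alpha\to0}\frac{\tau}{L}\le\frac1{D^*(\theta)}\ \text{ a.s.},\qquad \lim_{\alpha\to0}\frac{\mathbb E_\theta[\tau]}{L}=\frac1{D^*(\theta)}.\tag{1}$$

The separation assumption of [1] implies $D^*>0$ on $\Theta$. Since $\tau$ is monotone in $\alpha$, it is then almost surely finite at every constant state, for every $\alpha$. The case $\nu\equiv0$ therefore contains all three theorems of [1].

If a path in $\mathcal C$ stays in one hypothesis with $D^*(\theta_t)\ge\delta$, then $|N((1\pm\epsilon)L)-N(L)|\le\epsilon L/\delta+1$. Under the conditions of Theorems 1 and 3, the optimal expected delay on that path is thus $(1+o(1))N(L)$.

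The next two results are non-asymptotic, so the budgets may depend on $\alpha$.

**Theorem 4 (Remainder).** Let the model be bounded and let $\delta>0$. There are $c,C>0$, depending only on the model and $\delta$, with the following property. If $r(L)\le cL$, then
$$\mathbb E[\tau]\le N(L)+C\,r(L)$$
on every $\nu_0$-admissible path that stays in one hypothesis and has $D^*(\theta_t)\ge\delta$ for all $t$.

**Theorem 5 (The remainder is optimal).** Take two Gaussian controls with unit variances and mean vector $\theta$. Let
$$\Theta_1=\{(0,0)\}\cup\{(2,x),(x,2):\tfrac32<x<2\},\qquad\Theta_2=\{(1,1),(-1,-1)\},$$
so that $D^*\equiv\frac12$ on $\Theta_1$. There are universal $c,c'>0$ such that, whenever $\nu_0\le\nu$ and $r(L)\le cL$, every $(\alpha,\nu)$-correct policy has
$$\mathbb E[\tau]\ge N(L)+c'\,r(L)$$
on some $\nu_0$-admissible path in $\Theta_1$.

By concavity, a budget that is not sublinear satisfies $\nu(s)\ge vs$ for some $v\in(0,1]$. For $\theta\in\Theta_m$, define
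$$D^\circ(\theta)=\inf_\mu\max_u\mathrm{KL}\Big(p(\cdot;\theta,u)\,\Big\|\int p(\cdot;\lambda,u)\,\mu(d\lambda)\Big),$$
where $\mu$ ranges over finitely supported distributions on $\Lambda_m$. This is a convex-hull exponent of the kind found in [15].

**Theorem 6 (Linear budgets).** Suppose that $\nu(s)\ge vs$ for all $s$. At each constant state, any family of $(\alpha,\nu)$-correct policies satisfies
$$\liminf_{\alpha\to0}\frac{\mathbb E_\theta[\tau]}L\ge\frac1{(1-v)D^*(\theta)+vD^\circ(\theta)}.$$

Section VI shows that $D^\circ<D^*$ at every state of the two-armed Gaussian best arm problem. In that problem, (1) is attainable **if and only if** the budget is sublinear.

Some knowledge of the budget is also necessary there. A policy that is correct for all the budgets $\min\{s,n\}$ is correct for $\nu(s)=s$: freeze the state at time $n$ and let $n\to\infty$.

We do not determine the exact constant for linear budgets, and we make no claim of computational efficiency.

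## V. Proposed Policy

*Boxes.* At time $t$ the policy works in a box $\Omega_{j(t)}$. In a bounded model, take $j(t)\equiv1$ and $\Omega_1\supset\Theta$. Otherwise, take boxes increasing to $\Omega$ and a nondecreasing sequence $j(t)\to\infty$. For sublinear $\nu$, let it grow so slowly that
$$C_{j(t)}\big(r(t)/t+t^{-1/8}\big)\to0 .\tag{2}$$
The constants $C_j$ are those of Lemma 3. They do not depend on the sequence $j(\cdot)$, so this is possible.

Choose $c_1\le c_2\le\cdots$ such that
$$|D_u(\theta\|\lambda)-D_u(\theta'\|\lambda)|\le c_j\min\{1,|\kappa_u(\theta)-\kappa_u(\theta')|\}\quad\text{for all }u\text{ and }\theta,\theta',\lambda\in\Omega_j .\tag{3}$$
Such constants exist because $D_u$ is a smooth function of the mean and the box is compact.

*Blocks.* Time is divided into consecutive blocks. A block that starts at time $s$ has length $\lceil b(s)\rceil$, where $b(s)=(s/r(s))^2$.

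*Estimates.* Let $t$ lie in a block of length $B$, and let $n_{t,u}$ count the earlier uses of $u$ in that block. Choose $\hat\theta_t\in\Omega_{j(t)}$ so that each $\kappa_u(\hat\theta_t)$ is as close as possible to the average of those $n_{t,u}$ values of $T_u$. If $n_{t,u}=0$, use the midpoint of that side of the box. Put
$$w_{t,u}=\min\{1,\ B^{1/4}n_{t,u}^{-3/4}\},$$
with $w_{t,u}=1$ if $n_{t,u}=0$.

### A. Stopping time

The estimates are compared with every sequence of wrong states that fits the budget:
$$Z_m(n)=\inf_{\substack{\lambda_1,\dots,\lambda_n\in\Lambda_m\\ V_n(\lambda)\le\nu(n)}}\ \sum_{t=1}^n\log\frac{p(Y_t;\hat\theta_t,U_t)}{p(Y_t;\pi_{j(t)}\lambda_t,U_t)} .$$
The sum is continuous in $(\lambda_1,\dots,\lambda_n)$, so $Z_m(n)$ is measurable. The policy stops at
$$\tau=\inf\{n:\max_mZ_m(n)\ge L\}.$$

### B. Decision

The policy announces $\hat m\in\arg\max_mZ_m(\tau)$. Here and below, ties are broken by fixed measurable rules.

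### C. Control law

With $F^j=\max_mF^j_m$, choose
$$q_t\in\arg\max_{q\in\mathcal P}\big\{F^{j(t)}(q,\hat\theta_t)+c_{j(t)}\,q\cdot w_t\big\},\tag{4}$$
$$U_t\in\arg\max_u\Big\{\sum_{s\le t}q_{s,u}-\sum_{s<t}\mathbf 1\{U_s=u\}\Big\}.$$

**Lemma 1.** For every control $u$ and all real numbers $x_s,\dots,x_n$,
$$\Big|\sum_{t=s}^n(q_{t,u}-\mathbf 1\{U_t=u\})x_t\Big|\le K\Big(|x_s|+|x_n|+\sum_{t=s}^{n-1}|x_{t+1}-x_t|\Big).$$

*Proof.* Let $g_{t,u}=\sum_{i\le t}(q_{i,u}-\mathbf 1\{U_i=u\})$. These numbers sum to zero over $u$, so the selected control has $g_{t-1,u}+q_{t,u}\ge0$. By induction $g_{t,u}\ge-1$ for all $u$, and hence $|g_{t,u}|\le K$. Summation by parts gives the claim. ∎

## VI. Examples

*1) One change defeats the policy of [1].* Take one unit-variance Gaussian control, $\Theta_1=\{0\}$ and $\Theta_2=\{-1,1\}$. The statistic of [1] in favour of hypothesis 1 is $n/2-|Y_1+\dots+Y_n|$, and the statistic in favour of hypothesis 2 is its negative. The threshold is $L+o(L)$ for $n=O(L)$.

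Let the state be $1$ for $k=\lceil3L/2\rceil$ steps and $-1$ afterwards. Uniformly for $n\le2k$,
$$|Y_1+\dots+Y_n|=\min\{n,2k-n\}+o_P(L).$$
Up to time $2k$, the second statistic stays below $3L/4+o_P(L)$, while the first reaches $3L/2-o_P(L)$. The policy announces hypothesis 1, which was never true, with probability tending to one.

By Theorem 4 with $\nu(s)=\min\{s,1\}$ and $\nu_0\equiv0$, protection against one change costs only $O(\sqrt L)$ observations at constant states.

*2) The better of two Gaussian arms.* Take unit variances and $\theta=(z+a,z-a)$ with $a\ne0$. Then $D^*(\theta)=a^2/2$. Let $\mu$ be uniform on $(z+a,z+a)$ and $(z-a,z-a)$, which are limits of alternatives. By symmetry, the divergence from the mixture under either control is the mutual information of a Gaussian channel with equiprobable inputs $\pm a$. Hence
$$D^\circ(\theta)\le\tfrac12\log(1+a^2)<D^*(\theta).$$

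*3) A state that never settles.* In any model, let $\theta_t=f(\sqrt t)$, where $f:\mathbb R\to\Theta_m$ is Lipschitz and 1-periodic and $D^*\circ f>0$. For a large constant $C$, take $\nu_0(s)=\min\{s,C\sqrt s\}$ and $\nu(s)=\min\{s,Cs^{3/4}\}$. The sequence $\sqrt t$ is equidistributed modulo one. Theorems 1 and 3 therefore give the optimal delay
$$\mathbb E[\tau]\sim L\Big/\int_0^1D^*(f(x))\,dx .$$

## Appendix A

In all proofs, a policy is continued after it stops, so that $(U_t,Y_t)$ is defined for every $t$. We write
$$\xi_t=T_{U_t}(Y_t)-\kappa_{U_t}(\theta_t).$$
These are martingale differences.

**Proof of Proposition 1.** Fix a compact set $\mathcal K$ and take $j$ so large that $\mathcal K\subset\Omega_j$. The divergence $D_u(\theta\|\lambda)$ increases as $\lambda_u$ moves away from $\theta_u$. Hence $G^j_m\le G_m$ on $\mathcal K$.

Given $\epsilon\in(0,1)$ and $R>0$, we claim that for large $j$,
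$$D_u(\theta\|\pi_j\lambda)\ge\min\{D_u(\theta\|\lambda)-\epsilon,\ R\}\qquad(\theta\in\mathcal K,\ \lambda\in\Omega).$$
If the projection changes $\lambda_u$, then $\lambda_u$ and its image are both near the same end of $\Psi_u$. If that end is infinite, or if $A_u\to\infty$ there, the divergence tends to infinity there, uniformly on $\mathcal K$. Otherwise $A_u$ has a finite limit at a finite endpoint, and the oscillation of the divergence near that endpoint tends to zero uniformly. This proves the claim.

Using the weights $(1-\epsilon)q_u+\epsilon/K$, we get
$$G^j_m\ge\min\{(1-\epsilon)G_m-\epsilon,\ \epsilon R/K\}\quad\text{on }\mathcal K .$$
Comparison with one fixed alternative shows that $G_m$ is bounded on $\mathcal K$. Taking $\epsilon$ small and then $R$ large proves uniform convergence. Each $G_m^j$ is continuous on $\Omega_j$ by (3), so $G_m$ is continuous. ∎

**Lemma 2.** Consider an $(\alpha,\nu)$-correct policy. Let $\mathbb Q_1,\dots,\mathbb Q_R$ be laws of the history under $\nu$-admissible state processes in $\Lambda_m$. Let $X_i$ be the log-likelihood ratio of $\mathbb P$ to $\mathbb Q_i$ at time $n$. For every $x$,
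$$\mathbb P[\tau\le n,\hat m=m]\le R\alpha e^x+\mathbb P[\min_iX_i>x].$$

*Proof.* For each $i$, we have $\mathbb P[\tau\le n,\hat m=m,X_i\le x]\le e^x\mathbb Q_i[\tau\le n,\hat m=m]\le\alpha e^x$. ∎

**Proof of Theorem 1.** Fix $m$ and put $\zeta=\epsilon\delta/10$. By Proposition 1, the sets
$$\Big\{(q,\theta):\sum_uq_uD_u(\theta\|\lambda)<G_m(\theta)+\zeta\Big\},\qquad\lambda\in\Lambda_m,$$
form an open cover of $\mathcal P\times\mathcal K$. So there is a finite set $\mathcal S\subset\Lambda_m$ with
$$\min_{\lambda\in\mathcal S}\sum_uq_uD_u(\theta\|\lambda)\le G_m(\theta)+\zeta\quad\text{on }\mathcal P\times\mathcal K.\tag{5}$$
Choose $\eta\in(0,1)$ so that $G_m$ and all the functions $D_u(\cdot\|\lambda)$, $\lambda\in\mathcal S$, change by at most $\zeta$ between points of $\mathcal K$ at distance at most $\eta$.

We divide time into epochs. If $\nu_0\equiv0$, use a single epoch and put $s_0=0$. Otherwise choose $s_0$ with $1+\nu_0(s)/\eta\le\nu(s)$ for all $s>s_0$. Let $[1,s_0]$ be the first epoch and start the second at $s_0+1$. From then on, start a new epoch whenever the path is farther than $\eta$ from its value at the start of the current one.

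In the second case, at most $1+\nu_0(s)/\eta$ changes of epoch occur by any time $s>s_0$, and none occur earlier. In both cases, therefore, every $\mathcal S$-valued path that is constant on epochs is $\nu$-admissible. Up to time $n$ there are
$$R\le|\mathcal S|^{2+\nu_0(n)/\eta}=e^{o(n)}$$
such paths.

The log-likelihood ratio against one of them is
$$\sum_{t\le n}D_{U_t}(\theta_t\|\lambda_t)+\sum_{t\le n}(\theta_{t,U_t}-\lambda_{t,U_t})\xi_t .$$
The increments of the second sum have conditional log-moment generating functions at most $Cz^2$ for small $|z|$, uniformly over $\mathcal K$ and $\mathcal S$. By Chernoff's bound, that sum exceeds $\zeta n$ with probability at most $e^{-cn}$.

On each epoch after $s_0$, apply (5) to the first state of the epoch and the realized frequencies of the controls in it up to time $n$. This shows that, for at least one of the $R$ paths, the first sum is at most $I_m(n)+3\zeta n+Cs_0$.

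Take $n=N((1-\epsilon)L)-1$. Uniformly over $\mathcal C$, we have $n\to\infty$ and eventually $n\le L/\delta$. Thus for large $L$,
$$I_m(n)+4\zeta n+Cs_0\le(1-\epsilon)L+5\zeta n\le(1-\epsilon/2)L .$$
Lemma 2 gives
$$\mathbb P[\tau\le n,\hat m=m]\le e^{o(n)}\big(e^{-\epsilon L/2}+e^{-cn}\big)\to0 .$$
Summing over $m$ completes the proof. ∎

**Proof of Theorem 5.** Since $r(L)\ge\sqrt L$, taking $c$ small forces $L$ to be large. Every path in $\Theta_1$ has $N(L)=\lceil2L\rceil$. We may assume that $\mathbb E[\tau]<\infty$ on every $\nu_0$-admissible path in $\Theta_1$.

Two facts hold on each such path. First, the log-likelihood ratio against the constant state $(1,1)$ has increments with conditional mean at most $1/2$ and conditional variance at most $1$. Lemma 2 with $x=3L/4$ and Chebyshev's inequality give
$$\mathbb P[\tau\le L]\le\alpha+e^{-L/4}+16/L\le0.1 .\tag{6}$$
Second, let $X_\tau$ be the stopped log-likelihood ratio against a finite mixture of $\nu$-admissible paths in $\Theta_2$. The log-sum inequality, applied to the two decisions, gives
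$$\mathbb E[X_\tau]\ge(1-\alpha)L-\log2\ge L-2 .\tag{7}$$

*The first term of $r$.* Let the true state be constantly $(0,0)$. Put $J=1+\lfloor\nu(L)/4\rfloor$ and $\ell=\lfloor L/J\rfloor$. Since $J\le r(L)^2/L\le c^2L$, the length $\ell$ is large and $\ell\ge L/(2J)$.

On each of $J$ consecutive intervals of length $\ell$, let the alternative be $\pm(1,1)$ with independent fair signs. Keep the last sign forever. If $J=1$, these paths are constant. If $J\ge2$, then $J\le\nu(L)/2$, and by concavity
$$V_s\le\min\{s/\ell,\ J-1\}\le\nu(L)\min\{s/L,1\}\le\nu(s).$$

Let $S_k$ be the sum of the observations up to time $\tau$ that are governed by the $k$th sign. Then $X_\tau=\tau/2-\sum_k\log\cosh S_k$, so (7) yields
$$\mathbb E[\tau]\ge2L-4+2\sum_{k=1}^J\mathbb E[\log\cosh S_k].$$
By optional sampling and Jensen's inequality, deleting from $S_J$ the observations after time $J\ell$ can only decrease the right side. After this deletion, on $\{\tau>L\}$, each $S_k$ equals the full sum over its interval.

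That full sum is $\mathcal N(0,\ell)$, so its absolute value exceeds $\sqrt\ell/2$ with probability greater than $0.6$. Using (6) and $\log\cosh s\ge(|s|-\log2)^+$, we get $\mathbb E[\log\cosh S_k]\ge\sqrt\ell/8$. Since $J\ge(1+\nu(L))/5$,
$$\mathbb E[\tau]\ge2L-4+\tfrac14J\sqrt\ell\ge2L-4+\tfrac1{13}\sqrt{L(1+\nu(L))}.\tag{8}$$

*The second term of $r$.* If $\nu_0(L)<8L^{-1/2}$, this term is less than $2\sqrt L$ and (8) suffices. Otherwise put
$$\ell=\lceil(L/\nu_0(L))^{2/3}\rceil\le L/2,\qquad J=\lfloor L/\ell\rfloor,\qquad\Delta=\frac1{4\sqrt\ell}.$$
On each of $J$ consecutive intervals of length $\ell$, an independent fair coin selects a *weak* control with mean $2-\Delta$. The other control has mean $2$. The last choice is kept forever. Every resulting path lies in $\Theta_1$ and satisfies
$$V_s\le\Delta\min\{s,L\}/\ell\le\nu_0(L)\min\{s/L,1\}\le\nu_0(s).$$

Against the constant state $(1,1)$, the weak control has divergence at most $(1-\Delta)/2$ and the other has divergence $1/2$. Let $R$ count the uses of the weak control up to time $\tau$. By (7) and Wald's identity,
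$$\mathbb E[\tau]\ge2L-4+\Delta\,\mathbb E[R].$$

Fix $t\le J\ell$ and all coins except the one for the interval containing $t$. The two resulting laws of the history up to the choice of $U_t$ have divergence at most $\ell\Delta^2/2=1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. Averaged over the coins, $U_t$ is therefore weak with probability at least $7/16$.

By (6), the average of $\mathbb E[R]$ is at least $J\ell(7/16-1/10)\ge L/6$. Also $\Delta\ge(\nu_0(L)/L)^{1/3}/6$. Hence some path has
$$\mathbb E[\tau]\ge2L-4+\tfrac1{36}L^{2/3}\nu_0(L)^{1/3}.\tag{9}$$
The larger of (8) and (9) proves the theorem, since $L$ is large. ∎

**Proof of Theorem 6.** Let $\theta\in\Theta_m$ and $\zeta>0$. Take $\mathcal S$ as in (5) with $\mathcal K=\{\theta\}$. Take $\mu$ within $\zeta$ of the infimum defining $D^\circ(\theta)$.

Given $n$, put $n_1=n-\lfloor vn\rfloor$. For each $\lambda\in\mathcal S$, consider the process that equals $\lambda$ up to time $n_1$, is i.i.d. with law $\mu$ on $(n_1,n]$, and is then frozen. It is admissible, because $V_s\le(\min\{s,n\}-n_1)^+\le vs$.

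Each of these finitely many log-likelihood ratios is a sum of conditional divergences plus a martingale with bounded conditional variances. For the mixture part, the variances are finite because a finite mixture lies between its smallest and largest component. By (5), with probability tending to one, the smallest of the ratios is at most $na$, where
$$a=(1-v)D^*(\theta)+vD^\circ(\theta)+2\zeta .$$
Take $n=\lfloor xL\rfloor$ with $0<x<1/a$. Lemma 2, together with $\mathbb P_\theta[\tau<\infty,\hat m\ne m]\le\alpha$, gives $\mathbb P_\theta[\tau\le n]\to0$. Let $x\uparrow1/a$ and then $\zeta\downarrow0$. ∎

## Appendix B

**Proof of Theorem 2.** Let $(\theta_t)$ be any $\nu$-admissible process, and put $\theta'_t=\pi_{j(t)}\theta_t$. Define
$$E_n=\prod_{t\le n}\frac{p(Y_t;\hat\theta_t,U_t)}{p(Y_t;\theta'_t,U_t)}.$$
Condition on everything chosen before $Y_t$ is drawn. Write $u=U_t$, and let $x,x',\hat x$ be the $u$th coordinates of $\theta_t,\theta'_t,\hat\theta_t$. The conditional mean of the $t$th factor is
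$$\exp\{A_u(x+\hat x-x')+A_u(x')-A_u(x)-A_u(\hat x)\}.$$
Since $\hat\theta_t$ is in the box, $x'$ lies between $x$ and $\hat x$. Convexity of $A_u$ makes the exponent nonpositive. Thus $E_n$ is a nonnegative supermartingale with $E_0=1$.

On the error event, $\theta_1,\dots,\theta_\tau$ is feasible in the infimum defining $Z_{\hat m}(\tau)$. Hence $\log E_\tau\ge Z_{\hat m}(\tau)\ge L$. By Ville's inequality, this has probability at most $\alpha$. ∎

The delay bounds rest on the following estimate.

**Lemma 3.** There are constants $C_j$, depending only on the exponential families, $j$, $\Omega_j$ and $c_j$, with the following property. Let a $\nu_0$-admissible path lie in $\Omega_{j(t_0)}$. For each $n\ge t_0$ there is a random variable $W_n\ge0$ with $\|W_n\|_4\le C_{j(n)}\sqrt n$ such that, for all $m$,
$$Z_m(n)\ge\sum_{t=t_0}^nG_m^{j(t)}(\theta_t)-C_{j(n)}\big(t_0+r(n)\big)-W_n .$$

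*Proof.* Throughout, $C$ denotes constants of the allowed kind for $j=j(n)$. The conditional 16th moments of $\xi_t$ are at most $C$.

Let $(\lambda_t)$ be feasible for $Z_m(n)$, and put $\lambda'_t=\pi_{j(t)}\lambda_t$. Projections do not increase distances, and the box changes fewer than $j(n)$ times. Hence $V_n(\lambda')\le\nu(n)+j(n)$. The sum defining $Z_m(n)$ equals
$$\sum_{t\le n}(\hat\theta_{t,U_t}-\lambda'_{t,U_t})\xi_t+\sum_{t\le n}D_{U_t}(\theta_t\|\lambda'_t)-\sum_{t\le n}D_{U_t}(\theta_t\|\hat\theta_t).\tag{10}$$

*Step 1: noise.* The martingale $\sum_t\hat\theta_{t,U_t}\xi_t$ has $L^4$ norm at most $C\sqrt n$, by (14) below. Each coordinate of $\lambda'$ is bounded by $C$ and has total variation at most $C(1+\nu(n))$.

For each $u$, apply Lemma 4 to $\xi_t\mathbf 1\{U_t=u\}$ with $v=1+\nu(n)$. This shows that the first sum in (10) is at least $-Cr(n)-W'$. Here $W'$ depends on neither $\lambda$ nor $m$, and $\|W'\|_4\le C\sqrt n$.

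*Step 2: tracking.* For each $u$, the sequence $D_u(\theta_t\|\lambda'_t)$ is bounded by $C$. Since $\nu_0\le\nu$, its total variation is at most $C(1+\nu(n))\le Cr(n)$. By Lemma 1, the second sum in (10) is at least
$$\sum_{t\le n}\sum_uq_{t,u}D_u(\theta_t\|\lambda'_t)-Cr(n)\ \ge\ \sum_{t=t_0}^nF_m^{j(t)}(q_t,\theta_t)-Cr(n).$$

*Step 3: learning.* Index by $k$ the blocks that meet $[1,n]$. Let $B_k$ be the length of block $k$, and let $v_k$ be the variation of the path inside that block up to time $n$.

Let $S_{k,u}(s)$ be the sum of $\xi_t$ over the first $s$ uses of $u$ in block $k$, padded with zeros if there are fewer uses. Controls are chosen predictably, so this is a martingale in $s$. Put
$$H_k=\max_u\max_{1\le s\le B_k}\Big(\frac{|S_{k,u}(s)|}s-B_k^{1/4}s^{-3/4}\Big)^+,\qquad\gamma_k=H_k+Cv_k .$$

Let $t\in[t_0,n]$ lie in block $k$, and write $j=j(t)$. Since $\theta_t\in\Omega_j$, restricting the estimate to the box does not increase its error. The means within the block, up to time $n$, differ by at most $Cv_k$. Therefore
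$$\min\{1,|\kappa_u(\hat\theta_t)-\kappa_u(\theta_t)|\}\le w_{t,u}+\gamma_k .$$
By (3), this gives $D_{U_t}(\theta_t\|\hat\theta_t)\le c_j(w_{t,U_t}+\gamma_k)$. By (3) and (4), for every $q$,
$$\begin{aligned}F^j(q,\theta_t)&\le F^j(q,\hat\theta_t)+c_j(q\cdot w_t+\gamma_k)\\&\le F^j(q_t,\hat\theta_t)+c_j(q_t\cdot w_t+\gamma_k)\\&\le F^j(q_t,\theta_t)+2c_j(q_t\cdot w_t+\gamma_k).\end{aligned}$$

If $\theta_t\notin\Theta_m$, then $\theta_t\in\Lambda_m\cap\Omega_j$, so $F^j_m(\cdot,\theta_t)\equiv0$. Consequently, if $\theta_t\in\Theta_m$, then $F^j(\cdot,\theta_t)=F_m^j(\cdot,\theta_t)$. In either case,
$$F^j_m(q_t,\theta_t)-D_{U_t}(\theta_t\|\hat\theta_t)\ge G^j_m(\theta_t)-C\big(q_t\cdot w_t+w_{t,U_t}+\gamma_k\big).\tag{11}$$
The times $t<t_0$ contribute at most $Ct_0$ to the third sum in (10).

*Step 4: summation.* Within block $k$,
$$\sum_tw_{t,U_t}\le K\Big(1+\sum_{s=1}^{B_k}B_k^{1/4}s^{-3/4}\Big)\le5K\sqrt{B_k}.$$
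Each $w_{t,u}$ is monotone within a block and lies in $[0,1]$. By Lemma 1, the sum of $q_t\cdot w_t$ over the block is also at most $C\sqrt{B_k}$. The total loss in (11) is thus at most
$$C\sum_k\big(\sqrt{B_k}+B_kv_k+B_kH_k\big).\tag{12}$$

The function $r$ is nondecreasing, $r(s)/s$ is nonincreasing, and $r(s)\ge\sqrt s$. Hence $b$ is nondecreasing, $b(s)\le s$, and $b(2s)\le4b(s)$. It follows that $\sum_kB_k\le2n$, and that the block containing $t$ has length at least $b(t)/4$. Therefore
$$\sum_k\sqrt{B_k}\le2\sum_{t\le2n}\frac{r(t)}t\le4r(2n)\le8r(n).\tag{13}$$
The middle inequality bounds the budgets by their values at $2n$ and then sums $t^{-1/2}$ and $t^{-1/3}$.

If $B_k=1$, then $v_k=0$. Otherwise $B_k\le2b(n)$. Since $n^2\nu_0(n)\le r(n)^3$,
$$\sum_kB_kv_k\le2b(n)\nu_0(n)\le2r(n).$$

Finally, by Lemma 5, the conditional $L^4$ norm of $B_kH_k$ given the earlier blocks is at most $C\sqrt{B_k}$. By (13), the conditional means of these variables sum to at most $Cr(n)$. By (14), their centred sum has $L^4$ norm at most $C(\sum_kB_k)^{1/2}\le C\sqrt n$.

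Thus (12) is at most $Cr(n)+W''$ with $\|W''\|_4\le C\sqrt n$. Combining the four steps and taking the infimum over $\lambda$ proves the lemma. ∎

**Proof of Theorem 3.** Choose $t_0$ so that all paths in $\mathcal C$ lie in $\Omega_{j(t_0)}$. By Lemma 3, (2) and Proposition 1, uniformly over $\mathcal C$,
$$\max_mZ_m(n)\ge I(n)-o(n)-W_n,\qquad\|W_n\|_4=O(n^{5/8}).$$
In a bounded model, (2) is automatic and $G^1_m=G_m$, so the same holds.

Let $\mathcal E_n=\{\max_mZ_m(n)<I(n)/(1+\epsilon)\}$. This event does not depend on $\alpha$. Since $I(n)\ge\delta n$ for large $n$, Markov's inequality gives $\mathbb P[\mathcal E_n]=O(n^{-3/2})$, uniformly over $\mathcal C$.

Put $N=N((1+\epsilon)L)$. The functions $G_m$ are bounded on $\mathcal K$, so $N\to\infty$ uniformly as $\alpha\to0$. For $n\ge N$ we have $\{\tau>n\}\subset\mathcal E_n$. Hence
$$\mathbb E[(\tau-N)^+]\le\sum_{n\ge N}\mathbb P[\mathcal E_n]\to0 .$$
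By the Borel–Cantelli lemma, only finitely many $\mathcal E_n$ occur, which gives the almost sure statement.

For a constant state, letting $\epsilon\downarrow0$ gives the upper bounds in (1). The matching lower bound is Theorem 1, applied to constant paths. ∎

**Proof of Theorem 4.** Let the path stay in $\Theta_m$, so that $I=I_m$. Lemma 3 with $t_0=1$ gives
$$Z_m(n)\ge I(n)-2C_1r(n)-W_n,\qquad\|W_n\|_4\le C_1\sqrt n .$$
Put $N=N(L)$, $x=r(L)/L$ and $\bar G=\max\{1,\sup_\Theta D^*\}$. Then $L/\bar G\le N\le L/\delta+1$. For $n\ge N$, the monotonicity properties of $r$ give $r(n)/n\le\bar Gx$.

Let $a=2C_1\bar G$ and $c=\min\{1,\delta/(4a)\}$. The assumption $x\le c$ implies $L\ge1$. For $k\ge k_0=\lceil4axN/\delta+\sqrt N\rceil$,
$$I(N+k)-L-2C_1r(N+k)\ge\delta k-ax(N+k)\ge\delta k/2 .$$
By Markov's inequality, $\mathbb P[\tau>N+k]\le C(N+k)^2/k^4$. Summing over $k\ge k_0$,
$$\mathbb E[\tau]\le N+k_0+C\big(N^2k_0^{-3}+k_0^{-1}\big)\le N+C(xL+\sqrt L)\le N+Cr(L).\qquad∎$$

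## Appendix C

We use the following consequence of Burkholder's and Minkowski's inequalities. For martingale differences $d_t$ and $p\ge2$,
$$\Big\|\max_{s\le n}\Big|\sum_{t\le s}d_t\Big|\Big\|_p\le C(p)\Big(\sum_{t\le n}\|d_t\|_p^2\Big)^{1/2}.\tag{14}$$
In this appendix, $(\xi_t)$ is any martingale difference sequence with $\mathbb E[\xi_t^{16}\mid\mathcal F_{t-1}]\le\sigma^{16}$. Constants $C$ depend only on $\sigma$.

The first lemma controls the correlation of the noise with weights that may be chosen after all the data are seen. The clipped walk in its proof is the play operator used in the study of truncated variation [21].

**Lemma 4.** Let $1\le v\le2n$. There is a random variable $W\ge0$ with $\|W\|_4\le C\sqrt n$ such that
$$\sum_{t\le n}x_t\xi_t\le(2+\sigma^2)\sqrt{nv}+W$$
simultaneously for all sequences with $|x_t|\le1$ and $\sum_{t<n}|x_{t+1}-x_t|\le v$.

*Proof.* Put $a=\sqrt{n/v}\ge1/\sqrt2$. Let $R_0=0$, let $R_t$ be the projection of $R_{t-1}+\xi_t$ onto $[-a,a]$, and let $O_t=R_{t-1}+\xi_t-R_t$. Summation by parts gives
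$$\sum_tx_t\xi_t=\sum_tx_t(R_t-R_{t-1})+\sum_tx_tO_t\le a(1+v)+\sum_t|O_t| .$$
Since $R_tO_t=a|O_t|$, we have $(R_{t-1}+\xi_t)^2\ge R_t^2+2a|O_t|$. Summing over $t$,
$$\sum_t|O_t|\le\sum_t\frac{R_{t-1}}a\xi_t+\frac1{2a}\sum_t\xi_t^2\le\frac{n\sigma^2}{2a}+W,$$
where
$$W=\Big|\sum_t\frac{R_{t-1}}a\xi_t\Big|+\Big|\sum_t\big(\xi_t^2-\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]\big)\Big| .$$
By (14), $\|W\|_4\le C\sqrt n$. Finally, $a(1+v)\le2\sqrt{nv}$ and $n/a=\sqrt{nv}$. ∎

**Lemma 5.** Let $S_s=\xi_1+\dots+\xi_s$ and
$$H=\max_{1\le s\le B}\big(|S_s|/s-B^{1/4}s^{-3/4}\big)^+ .$$
Then $\|H\|_4\le CB^{-1/2}$.

*Proof.* For $x\ge0$ and $w>0$, we have $((x-w)^+)^4\le x^{16}/w^{12}$. Hence
$$H^4\le B^{-3}\max_{s\le B}|S_s|^{16}s^{-7}.$$
By (14), the maximum over $2^i\le s<2^{i+1}$ has expectation at most $C2^{8i}2^{-7i}$. Therefore
$$\mathbb E[H^4]\le CB^{-3}\sum_{i:\,2^i\le B}2^i\le CB^{-2}.\qquad∎$$
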